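\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}
\def\bM{\mathbf{M}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}
\def\bh{\mathbf{h}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}
\def\bz{\mathbf{z}}\def\bzero{\mathbf{0}}
\def\bDelta{\boldsymbol{\Delta}}\def\bSigma{\boldsymbol{\Sigma}}
\def\cC{\mathcal{C}}\def\cP{\mathcal{P}}
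\def\ve{\varepsilon}\def\what{\widehat}\def\wtilde{\widetilde}

\title{SOFAR error bounds: a short proof via exact sign recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
Associations between many responses and many predictors can often be described by a few sparse orthogonal layers. Sparse orthogonal factor regression (SOFAR) estimates these layers by a constrained search around a Lasso fit, and its main theorem gives five nonasymptotic error bounds. In this paper we give a short, self-contained proof of that theorem. We show that, once the initial fit is accurate, every point of the search region already has the true rank and the true sign pattern. The five bounds then follow from one union bound and one basic inequality. The argument also removes the ratios of singular values from the rates and needs weaker growth conditions. We make explicit a sparsity requirement on the initial fit that the original proof uses, show that it cannot be dropped in general, and remove it whenever the second step improves the rate by more than a constant factor.

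\medskip
\noindent\textit{Keywords}: Nonasymptotic error bounds; Reduced rank regression; Sign recovery; Sparse singular value decomposition; Thresholded parameter space

\section{Introduction}\label{sec1}

When the expression levels of many genes are regressed on many genetic markers, one expects a handful of pathways to be at work, each linking a small group of markers to a small group of genes. Such structure can be expressed through the model
\begin{equation}\label{eq:model}
\bY=\bX\bC^*+\bE,\qquad
\bC^*=\bU^*\bD^*\bV^{*T}=\sum_{j=1}^r d_j^*\bu_j^*\bv_j^{*T},
\end{equation}
with responses $\bY\in\mathbb{R}^{n\times q}$, a fixed design $\bX\in\mathbb{R}^{n\times p}$, and noise $\bE$. The second equation is the singular value decomposition (SVD) of a matrix of rank $r\ge1$, with $d_1^*\ge\dots\ge d_r^*>0$ and sparse singular vectors.

\citet{U17} introduced SOFAR to estimate this decomposition. Their main result, Theorem 2, shows that the error is governed by the number of nonzero entries in the factors, which can be far smaller than the number in $\bC^*$. Related guarantees for other estimators were given by \citet{Ma14} under row and column sparsity, by \citet{SEED} for sequential eigendecomposition, including support recovery, and by \citet{Chen20} for deflation. More recently, SOFAR has been extended to weak factor models \citep{UY23}, and a related estimator has been proposed for transfer learning \citep{SMART}. The inference procedures of \citet{SOFARI,SOFARIR} take the SOFAR error bounds as an input. The original proof is the only proof of the theorem known to us.

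That proof has three substantial parts. The first is a perturbation lemma for the weighted singular vectors, which rests on \citet{Mirsky} and \citet{Yu15} and loses a factor $\eta_n$ involving the ratios $d_1^*/d_j^*$. The second and longest controls three noise terms uniformly over a neighborhood of $\bC^*$ through seven tail estimates. The third bounds the estimation error and the number of false signs in terms of each other, and solves the resulting inequalities.

Our starting point is that there are no false signs to count. The hypotheses force the radius of the search region to be much smaller than the threshold defining the parameter space, so the supports are constant on the region. This removes the third part. It also makes each candidate right singular vector lie within $L_1$-distance one of its target, which reduces the second part to one union bound and H\"older's inequality. We replace the first part by a direct calculation that needs only Weyl's inequality and does not lose the factor $\eta_n$.

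The individual tools are known. That each false sign in a thresholded parameter space costs a fixed amount of squared error is an idea of \citet{FL13} and \citet{ZFL14}. It is also used by \citet{U17}, whom we follow in splitting the noise term along the factors. Our perturbation step is the classical residual bound for an approximate eigenvector \citep{DK70,Parlett}, applied to the Jordan--Wielandt matrix and summed over the layers. The Lasso arguments are standard \citep{BRT09}.

Section \ref{sec2} recalls the estimator, and Section \ref{sec3} states the conditions and results. The proofs are in Section \ref{secA} of the Supplementary Material. Section \ref{secB} examines the unrestricted Lasso and is not used in Section \ref{secA}. All references to \citet{U17} are to the arXiv version of April 2017.

\section{Two-step estimation via SOFAR}\label{sec2}

\subsection{Sparse orthogonal factor regression}

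For a matrix $\bM$, we write $\|\bM\|_0$ for the number of nonzero entries, $\|\bM\|_1$ and $\|\bM\|_\infty$ for the entrywise norms, and $\|\bM\|_F$ and $\|\bM\|_2$ for the Frobenius and operator norms. Signs are taken entrywise with $\sgn(0)=0$, and matrices of different sizes are compared after padding with zeros.

Fix a working rank $m$ with $r\le m\le\min(p,q)$. By a \textit{triple} we mean $(\bD,\bU,\bV)$ with $\bD=\diag(d_1,\dots,d_m)$, $d_1\ge\dots\ge d_m\ge0$, $\bU\in\mathbb{R}^{p\times m}$, $\bV\in\mathbb{R}^{q\times m}$, and $\bU^T\bU=\bV^T\bV=\bI_m$. We put
\[
\bC=\bU\bD\bV^T,\qquad \bA=\bU\bD,\qquad \bB=\bV\bD,
\]
and likewise with stars or hats. The true SVD becomes a triple on adding $m-r$ layers with singular value zero. The SOFAR objective is
\begin{equation}\label{eq:sofar}
(2n)^{-1}\|\bY-\bX\bC\|_F^2+\lambda_d\|\bD\|_1+\lambda_a\rho_a(\bA)+\lambda_b\rho_b(\bB),
\end{equation}
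where $\lambda_d,\lambda_a,\lambda_b\ge0$. \citet{U17} scale the loss by $(2n)^{-1}$ in their proofs and by $1/2$ in their definition. We need only an upper bound on the tuning parameters, so both scalings are covered.

\subsection{Initial estimator and search region}

\begin{definition}[Robust spark; \citealp{FL13,ZFL14}]
Given a constant $c_2>0$, let $\kappa$ be the least value of $\|\bu\|_0$ over all $\bu\in\mathbb{R}^p$ with $n^{-1/2}\|\bX\bu\|_2<c_2\|\bu\|_2$, and let $\kappa=\infty$ if there is no such vector.
\end{definition}

Let $\cC=\{\bC\in\mathbb{R}^{p\times q}:\|\bC\|_0<\kappa/2\}$. Given $\tau>0$, call a matrix \textit{thresholded} if each nonzero entry has magnitude at least $\tau$. Call a triple \textit{admissible} if $\bC\in\cC$ and $\bD$, $\bA$, and $\bB$ are thresholded. The sparsity levels are
\[
s=\|\bC^*\|_0,\qquad s_a=\|\bA^*\|_0,\qquad s_b=\|\bB^*\|_0,\qquad k=r+s_a+s_b.
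\]

The first step obtains $\wtilde\bC$ by minimizing the Lasso criterion
\begin{equation}\label{eq:lasso}
(2n)^{-1}\|\bY-\bX\bC\|_F^2+\lambda_0\|\bC\|_1 .
\end{equation}
If $\wtilde\bC=\bzero$, the procedure returns zero. Otherwise the SOFAR estimator $(\what\bD,\what\bU,\what\bV)$ is any minimizer of \eqref{eq:sofar} over
\[
\cP_n=\{\text{admissible triples with }\|\bC-\wtilde\bC\|_F\le2R_n\},\qquad
R_n=c_R\{n^{-1}s\log(pq)\}^{1/2},
\]
where $c_R$ is the constant in the error bound for $\wtilde\bC$.

The domain of \eqref{eq:lasso} needs a comment. \citet{U17} write the minimization over $\mathbb{R}^{p\times q}$, but their proof applies their Lemma 4, a statement about members of $\cC$, to $\wtilde\bC$. It thus takes $\wtilde\bC\in\cC$ for granted. We state this requirement by taking $\wtilde\bC$ to be a minimizer over $\cC$, which includes every unrestricted minimizer that lies in $\cC$. Without some such requirement their theorem is false, as Section \ref{secB2} shows. Proposition \ref{prop} covers the unrestricted Lasso.

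\section{Theoretical properties}\label{sec3}

\subsection{Technical conditions}

We work under the five conditions of \citet{U17}. As there, $p\ge q$ and every column of $\bX$ has squared length $n$. We take $p\ge2$, since their probability bound is negative for $p=1$. Constants do not depend on $n$, while the dimensions, the sparsity levels, and $\tau$ may.

\begin{condition}[Parameter space]\label{c1}
The true triple is admissible.
\end{condition}

\begin{condition}[Constrained eigenvalue]\label{c2}
For a constant $c_3$, we have $\|\bX\bu\|_2^2\le c_3n$ for each unit vector $\bu$ with $\|\bu\|_0<\kappa/2$, and for $\bu=\bu_1^*,\dots,\bu_r^*$.
\end{condition}

\begin{condition}[Error term]\label{c3}
The rows of $\bE$ are independent $N(\bzero,\bSigma)$ vectors, where $\|\bSigma\|_2\le\bar\alpha$ for a constant $\bar\alpha>0$. We write $\sigma_{\max}^2$ for the largest diagonal entry of $\bSigma$.
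\end{condition}

\begin{condition}[Penalty functions]\label{c4}
Both $\rho_a$ and $\rho_b$ are $1$-Lipschitz with respect to $\|\cdot\|_1$.
\end{condition}

\begin{condition}[Relative spectral gap]\label{c5}
For a constant $\delta>0$, we have $d_{j-1}^{*2}-d_j^{*2}\ge\delta^{1/2}d_{j-1}^{*2}$ whenever $2\le j\le r$.
\end{condition}

We use the constants
\[
L=12\max(1,\delta^{-1/2}),\qquad \nu=\bar\alpha\max(1,c_3).
\]
By Condition \ref{c1}, each column of $\bC-\bC^*$ has fewer than $\kappa$ nonzero entries when $\bC\in\cC$. Hence
\begin{equation}\label{eq:spark}
n^{-1}\|\bX(\bC-\bC^*)\|_F^2\ge c_2^2\|\bC-\bC^*\|_F^2\qquad\text{for all }\bC\in\cC.
\end{equation}

\subsection{Main results}

We treat the two steps separately.

\begin{theorem}[Error bound for the first step]\label{thm1}
Under Conditions \ref{c1} and \ref{c3}, take $\lambda_0=c_0\sigma_{\max}\{n^{-1}\log(pq)\}^{1/2}$ with $c_0>\sqrt2$, and $c_R\ge4c_0\bar\alpha^{1/2}c_2^{-2}$. With probability at least $1-2(pq)^{1-c_0^2/2}$, every minimizer of \eqref{eq:lasso} over $\cC$ satisfies
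\begin{equation}\label{eq:pilot}
\|\wtilde\bC-\bC^*\|_F\le R_n .
\end{equation}
\end{theorem}

The second step uses nothing about $\wtilde\bC$ beyond \eqref{eq:pilot}, and allows any $c_R>0$.

\begin{theorem}[Sign recovery and error bounds for the second step]\label{thm2}
Under Conditions \ref{c1}--\ref{c5}, suppose that
\begin{equation}\label{eq:signal}
3LR_n<\tau
\end{equation}
and $\max(\lambda_d,\lambda_a,\lambda_b)\le\lambda\equiv c_1\{n^{-1}\log(pr)\}^{1/2}$, where $\tilde c_2\equiv c_1^2/(2\nu)-4>0$. With probability at least $1-2(pr)^{-\tilde c_2}$, the following holds for all $\wtilde\bC$ satisfying \eqref{eq:pilot}. A SOFAR estimator exists, and every SOFAR estimator satisfies, after some pairs $(\bu_j^*,\bv_j^*)$ are replaced by their negatives,
\[
\sgn(\what\bD)=\sgn(\bD^*),\qquad\sgn(\what\bA)=\sgn(\bA^*),\qquad\sgn(\what\bB)=\sgn(\bB^*),
\]
and
\begin{align*}
(a)\quad&\|\what\bC-\bC^*\|_F\le\min\{3R_n,\ 12Lc_2^{-2}k^{1/2}\lambda\},\\
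(b)\quad&\|\what\bD-\bD^*\|_F+\|\what\bA-\bA^*\|_F+\|\what\bB-\bB^*\|_F\le3L\|\what\bC-\bC^*\|_F,\\
(c)\quad&\|\what\bD-\bD^*\|_0+\|\what\bA-\bA^*\|_0+\|\what\bB-\bB^*\|_0\le k,\\
(d)\quad&\|\what\bD-\bD^*\|_1+\|\what\bA-\bA^*\|_1+\|\what\bB-\bB^*\|_1\le36L^2c_2^{-2}k\lambda,\\
(e)\quad&n^{-1}\|\bX(\what\bC-\bC^*)\|_F^2\le144L^2c_2^{-2}k\lambda^2.
\end{align*}
\end{theorem}

Together these results give the original statement, in which
$\eta_n=1+\delta^{-1/2}\{\sum_{j=1}^r(d_1^*/d_j^*)^2\}^{1/2}$.

\begin{corollary}[Theorem 2 of \citealp{U17}]\label{cor}
Under Conditions \ref{c1}--\ref{c5}, let the first step be as in Theorem \ref{thm1} and let $\lambda_{\max}\equiv\max(\lambda_d,\lambda_a,\lambda_b)=c_1\{n^{-1}\log(pr)\}^{1/2}$ for a large constant $c_1$. Suppose that $\log p=O(n^\alpha)$, $q=O(n^{\beta/2})$, $s=O(n^\gamma)$, and $\eta_n^2=o(\min\{\lambda_{\max}^{-1}\tau,\,n^{1-\alpha-\beta-\gamma}\tau^2\})$, where $\alpha,\beta,\gamma\ge0$ and $\alpha+\beta+\gamma<1$. There are positive constants $c,\tilde c_2,\tilde c_3$ such that, with probability at least
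\begin{equation}\label{eq:prob}
1-\bigl\{2(pq)^{1-c_0^2/2}+2(pr)^{-\tilde c_2}+2pr\exp(-\tilde c_3n^{1-\beta-\gamma}\tau^2\eta_n^{-2})\bigr\},
\end{equation}
the left sides of (a)--(e) are, up to the same sign changes, simultaneously at most
\[
c\psi_n,\qquad c\eta_n\psi_n,\qquad ck,\qquad ck\eta_n^2\lambda_{\max},\qquad ck\eta_n^2\lambda_{\max}^2,
\]
respectively, where $\psi_n=\min\{s,k\eta_n^2\}^{1/2}\{n^{-1}\log(pq)\}^{1/2}$.
\end{corollary}

Theorem \ref{thm2} improves on Corollary \ref{cor} in three ways. First, $\eta_n$ is replaced by a constant; under Condition \ref{c5}, $\eta_n$ grows at least exponentially in $r$. Second, the growth conditions are replaced by \eqref{eq:signal}, and the last term of \eqref{eq:prob} disappears. Third, the rank and signs are recovered exactly. Note that the tuning parameters in \eqref{eq:sofar} may be zero: in this regime the selection is done by the constraints defining $\cP_n$.

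We finally return to the domain of the first step.

\begin{proposition}[Unrestricted Lasso]\label{prop}
There is a constant $K$, depending only on $c_0,c_2,c_3$, such that if $\kappa\ge K\min(s,s_a)$, $\lambda_0>0$, and $c_R\ge16c_0\bar\alpha^{1/2}c_2^{-2}$, then Corollary \ref{cor} also holds when $\wtilde\bC$ minimizes \eqref{eq:lasso} over $\mathbb{R}^{p\times q}$.
\end{proposition}

Since $\kappa>2s$ and $s_a\le k$, the condition on $\kappa$ is automatic when $s\ge Kk/2$. Thus no restriction on the Lasso is needed whenever the second step improves the rate by more than a fixed constant factor.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}
\textbf{\Large Supplementary material}
\end{center}

\section{Proofs of main results}\label{secA}

Write $\bG=n^{-1}\bX^T\bE$ and $\langle\bM_1,\bM_2\rangle=\tr(\bM_1^T\bM_2)$. By Condition \ref{c3}, for fixed vectors $\bu$ and $\bv$,
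\begin{equation}\label{eq:gauss}
\bu^T\bG\bv\sim N\bigl(0,\ n^{-2}\|\bX\bu\|_2^2\,\bv^T\bSigma\bv\bigr).
\end{equation}
We use two textbook facts. A centered Gaussian variable $Z$ with variance at most $\sigma^2$ satisfies $P(|Z|>x)\le2\exp\{-x^2/(2\sigma^2)\}$ for $x>0$. Weyl's inequality states that the $i$th largest eigenvalues of two symmetric matrices differ by at most the operator norm of their difference.

\subsection{Proof of Theorem \ref{thm1}}

By \eqref{eq:gauss}, the $pq$ entries of $\bG$ have variance at most $\sigma_{\max}^2/n$. Hence $\|\bG\|_\infty\le\lambda_0$ with the stated probability. Let $\bDelta=\wtilde\bC-\bC^*$, and let $\bDelta_S$ be its restriction to the support of $\bC^*$. On that event, \eqref{eq:spark} and a comparison of \eqref{eq:lasso} at $\wtilde\bC$ and $\bC^*$ give
\[
\frac{c_2^2}{2}\|\bDelta\|_F^2\le\frac{1}{2n}\|\bX\bDelta\|_F^2
\le\lambda_0\bigl(\|\bDelta\|_1+\|\bC^*\|_1-\|\wtilde\bC\|_1\bigr)
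\le2\lambda_0\|\bDelta_S\|_1\le2\lambda_0s^{1/2}\|\bDelta\|_F .
\]
Thus $\|\bDelta\|_F\le4c_2^{-2}s^{1/2}\lambda_0\le R_n$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}

\noindent\textit{Step 1: the noise event.}
The matrices $\bG$, $\bG\bV^*$, and $\bU^{*T}\bG$ have $pq+pr+qr\le3p^2\le(pr)^4$ entries in total. Each has variance at most $\nu/n$ by \eqref{eq:gauss} and Condition \ref{c2}. So with probability at least $1-2(pr)^{-\tilde c_2}$,
\begin{equation}\label{eq:event}
\max\bigl\{\|\bG\|_\infty,\ \|\bG\bV^*\|_\infty,\ \|\bU^{*T}\bG\|_\infty\bigr\}\le\lambda .
\end{equation}
The rest of the proof is deterministic, given \eqref{eq:pilot} and \eqref{eq:event}.

\medskip
\noindent\textit{Step 2: the supports.}
We have $\wtilde\bC\ne\bzero$, because $\|\bC^*\|_F\ge\tau>R_n$. The set $\cP_n$ is compact and contains the true triple, so the continuous function \eqref{eq:sofar} has a minimizer on it. Take any minimizer and put $\bDelta=\what\bC-\bC^*$. Then $\|\bDelta\|_F\le3R_n<\tau/L$, and Lemma \ref{lem} in Section \ref{secA3} applies. Its sign changes preserve both \eqref{eq:event} and the membership of the true triple in $\cP_n$. The lemma gives sign recovery, hence (c), and it gives (b). It also shows that, after the zero layers are discarded, each of
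\[
\what\bD-\bD^*,\qquad\what\bA-\bA^*,\qquad\what\bB-\bB^*,\qquad\bW=(\what\bV-\bV^*)\bD^*
\]
has at most $k$ nonzero entries and Frobenius norm at most $L\|\bDelta\|_F$. Each therefore has $L_1$-norm at most
\[
\xi\equiv Lk^{1/2}\|\bDelta\|_F .
\]

\medskip
\noindent\textit{Step 3: the basic inequality.}
By \eqref{eq:event} and Lemma \ref{lem}(iii),
\[
\|\bG\what\bV\|_\infty\le\|\bG\bV^*\|_\infty+\|\bG\|_\infty\max_{j\le r}\|\what\bv_j-\bv_j^*\|_1\le2\lambda .
\]
Since $\bDelta=(\what\bA-\bA^*)\what\bV^T+\bU^*\bW^T$, it follows that
\[
\langle\bG,\bDelta\rangle=\langle\bG\what\bV,\what\bA-\bA^*\rangle+\langle\bU^{*T}\bG,\bW^T\rangle\le3\lambda\xi .
\]
Now compare \eqref{eq:sofar} at the minimizer and at the true triple. By Condition \ref{c4}, each of the three penalty terms changes by at most $\lambda\xi$. Together with \eqref{eq:spark}, this yields
\begin{equation}\label{eq:basic}
c_2^2\|\bDelta\|_F^2\le n^{-1}\|\bX\bDelta\|_F^2\le2\langle\bG,\bDelta\rangle+6\lambda\xi\le12\lambda\xi=12Lk^{1/2}\lambda\|\bDelta\|_F .
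\end{equation}
Hence $\|\bDelta\|_F\le12Lc_2^{-2}k^{1/2}\lambda$, which completes (a). Consequently $\xi\le12L^2c_2^{-2}k\lambda$. The left side of (d) is at most $3\xi$, and that of (e) is at most $12\lambda\xi$ by \eqref{eq:basic}. This proves (d) and (e). \hfill$\square$

\subsection{Lemma \ref{lem} and its proof}\label{secA3}

\begin{lemma}\label{lem}
Under Conditions \ref{c1} and \ref{c5}, let $(\bD,\bU,\bV)$ be an admissible triple for which $\bDelta=\bC-\bC^*$ satisfies $L\|\bDelta\|_F<\tau$. Then $d_j=0$ for $j>r$. Discard these layers, and choose the sign of each pair $(\bu_j^*,\bv_j^*)$ so that $\bu_j^T\bu_j^*+\bv_j^T\bv_j^*\ge0$. Then
\begin{itemize}
\item[(i)] each of $\bD-\bD^*$, $\bA-\bA^*$, $\bB-\bB^*$, and $(\bV-\bV^*)\bD^*$ has Frobenius norm at most $L\|\bDelta\|_F$;
\item[(ii)] $\bD$, $\bA$, $\bB$, and $\bV$ have the same signs as $\bD^*$, $\bA^*$, $\bB^*$, and $\bV^*$;
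\item[(iii)] $\|\bv_j-\bv_j^*\|_1\le1$ for all $j\le r$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem}.}
Put $g=3/L=\min(1,\delta^{1/2})/4$ and
\[
\bH=\begin{pmatrix}\bzero&\bC\\ \bC^T&\bzero\end{pmatrix},\qquad
\bw_j=\frac1{\sqrt2}\begin{pmatrix}\bu_j\\ \bv_j\end{pmatrix},
\]
and define $\bH^*$ and $\bw_j^*$ in the same way. The eigenvalues $\mu_1\ge\dots\ge\mu_{p+q}$ of $\bH$ are $\pm d_1,\dots,\pm d_m$ and zeros. For $j\le m$ we have $\mu_j=d_j$, with unit eigenvector $\bw_j$. By Weyl's inequality, the ordered eigenvalues $\mu_i^*$ of $\bH^*$ satisfy $|\mu_i-\mu_i^*|\le\|\bDelta\|_2<g\tau$. For $j>r$ this gives $d_j<\tau$, and so $d_j=0$.

Condition \ref{c5} implies $d_{i-1}^*-d_i^*\ge(d_{i-1}^{*2}-d_i^{*2})/(2d_{i-1}^*)\ge2gd_{i-1}^*$ for $2\le i\le r$. Also $\mu_i^*\le0$ for $i>r$. Thus, for fixed $j\le r$, we have $|\mu_i^*-d_j^*|\ge2gd_j^*$ for all $i\ne j$. Since $\tau\le d_j^*$, it follows that
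\begin{equation}\label{eq:gap}
|d_j-d_j^*|\le gd_j^*\le|\mu_i-d_j^*|\qquad(i\ne j).
\end{equation}

Consider the residuals $\ve_j=\|(\bH-d_j^*\bI)\bw_j^*\|_2=\|(\bH-\bH^*)\bw_j^*\|_2$. Because $\bU^*$ and $\bV^*$ have orthonormal columns,
\begin{equation}\label{eq:bessel}
\sum_{j=1}^r\ve_j^2=\tfrac12\bigl(\|\bDelta\bV^*\|_F^2+\|\bDelta^T\bU^*\|_F^2\bigr)\le\|\bDelta\|_F^2 .
\end{equation}
Let $t=\bw_j^T\bw_j^*\in[0,1]$, and expand $\bw_j^*$ in an orthonormal eigenbasis of $\bH$ whose $j$th member is $\bw_j$. By \eqref{eq:gap},
\[
\ve_j^2\ge t^2(d_j-d_j^*)^2+(1-t^2)(gd_j^*)^2\ge(d_j-d_j^*)^2 .
\]
Hence $|d_j-d_j^*|\le\ve_j$ and
\[
d_j^{*2}\bigl(\|\bu_j-\bu_j^*\|_2^2+\|\bv_j-\bv_j^*\|_2^2\bigr)=4d_j^{*2}(1-t)\le4d_j^{*2}(1-t^2)\le(2\ve_j/g)^2 .
\]
Now $d_j\bu_j-d_j^*\bu_j^*=(d_j-d_j^*)\bu_j+d_j^*(\bu_j-\bu_j^*)$, and likewise for $\bv_j$. So the $j$th column of each matrix in (i) has length at most $(1+2/g)\ve_j\le L\ve_j$. Part (i) follows from \eqref{eq:bessel}.

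If two thresholded matrices have different signs at some entry, they differ there by at least $\tau$. Part (i) and $L\|\bDelta\|_F<\tau$ exclude this for $\bD$, $\bA$, and $\bB$. In particular $d_1,\dots,d_r>0$, so $\sgn(\bV)=\sgn(\bB)=\sgn(\bV^*)$. This proves (ii).

Finally, $d_j^*\bv_j^*$ is thresholded and has length $d_j^*$, so its support has at most $(d_j^*/\tau)^2$ elements. By (ii), $\bv_j-\bv_j^*$ vanishes outside this support. The Cauchy--Schwarz inequality and (i) give
\[
\|\bv_j-\bv_j^*\|_1\le\tau^{-1}d_j^*\|\bv_j-\bv_j^*\|_2\le\tau^{-1}L\|\bDelta\|_F<1,
\]
which proves (iii). \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}\label{secA4}

The growth conditions give $R_n^2/\tau^2=O(n^{\alpha+\gamma-1}\tau^{-2})=o(n^{-\beta}\eta_n^{-2})=o(1)$, so \eqref{eq:signal} holds for all large $n$. Whenever it holds, the claim follows from Theorems \ref{thm1} and \ref{thm2} with $\lambda=\lambda_{\max}$, because $\eta_n\ge1$ and $r\le q$.

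To cover the remaining $n$, choose a constant $c_4$ with $s\le c_4n^\gamma$ for all $n$, and set $\tilde c_3=(18L^2c_R^2c_4)^{-1}$. If \eqref{eq:signal} fails, then $\tilde c_3n^{1-\gamma}\tau^2\le\log p$. The last term in braces in \eqref{eq:prob} is then at least $2r$, and there is nothing to prove. \hfill$\square$

\section{Additional technical details}\label{secB}

\subsection{Proof of Proposition \ref{prop}}

We use the block decomposition of \citet{CT07} and \citet{BRT09}, one column at a time. We may assume $\kappa<\infty$, since otherwise $\cC=\mathbb{R}^{p\times q}$. Fix $\theta\in(\sqrt2/c_0,1)$ and put $c_5=\theta^2c_0^2/2-1>0$. By \eqref{eq:gauss}, the event $\|\bG\|_\infty\le\theta\lambda_0$ has probability at least $1-2(pq)^{-c_5}$. We work on this event.

Let $\bh$ be a column of $\wtilde\bC-\bC^*$, and let $s'$ be the number of nonzero entries in the same column of $\bC^*$. A zero row of $\bA^*$ gives a zero row of $\bC^*$, so $s'\le\min(s,s_a)\le\kappa/K$. The unrestricted criterion separates over columns, and the comparison in the proof of Theorem \ref{thm1} gives
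\begin{equation}\label{eq:cone}
(2n)^{-1}\|\bX\bh\|_2^2+(1-\theta)\lambda_0\|\bh\|_1\le2\lambda_0\sqrt{s'}\,\|\bh\|_2 .
\end{equation}
Let $\ell$ be the largest integer smaller than $\kappa/2$. Then $\ell\ge\kappa/4$, because $\kappa\ge3$. Write $\bh=\bh_0+\bh_1+\cdots$, where $\bh_0$ keeps the $\ell$ entries of largest magnitude, $\bh_1$ the next $\ell$, and so on. Since $\|\bh_i\|_2\le\ell^{-1/2}\|\bh_{i-1}\|_1$ for $i\ge1$, \eqref{eq:cone} implies
\[
\zeta\equiv\sum_{i\ge1}\|\bh_i\|_2\le\ell^{-1/2}\|\bh\|_1\le4(1-\theta)^{-1}K^{-1/2}\|\bh\|_2 .
\]
For $K$ large enough, the definition of $\kappa$ and Condition \ref{c2} therefore give
\[
n^{-1/2}\|\bX\bh\|_2\ge c_2(\|\bh\|_2-\zeta)-c_3^{1/2}\zeta\ge c_2\|\bh\|_2/2 .
\]
By \eqref{eq:cone}, $\|\bh\|_2\le16c_2^{-2}\lambda_0\sqrt{s'}$. Summing squares over the columns proves \eqref{eq:pilot}.

We now argue as in Section \ref{secA4}. With $c_6=\min(c_5,\tilde c_2)$, the total failure probability is at most $\min\{1,4(pr)^{-c_6}\}\le2(pr)^{-c_6/2}$. This gives \eqref{eq:prob} with $c_6/2$ in place of $\tilde c_2$. \hfill$\square$

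\subsection{An example in which the unrestricted Lasso fails}\label{secB2}

The example is a design that violates the null space property \citep[see][]{CDD09}. Let $q=1$, $p=n\ge5$, $\bSigma=1$, $\tau=1/\log n$, and $\bC^*=(1,1,0,\dots,0)^T$. Take orthonormal vectors $\bz_0,\bz_3,\dots,\bz_n$ in $\mathbb{R}^n$. Let the first two columns of $n^{-1/2}\bX$ be
\[
\tfrac14(\bz_3+\bz_4+\bz_5)\pm\tfrac{\sqrt{13}}4\,\bz_0,
\]
and let the $j$th column be $\bz_j$ for $j\ge3$. These columns have unit length, and the kernel of $\bX$ is spanned by $\bh=(1,1,-\frac12,-\frac12,-\frac12,0,\dots,0)^T$. The matrix $n^{-1}\bX^T\bX$ consists of a fixed $5\times5$ block and an identity block, and any four columns of $\bX$ are linearly independent. Hence $\kappa=5>2s$ for a small constant $c_2$, and Condition \ref{c2} holds with $c_3=5$. With $L_1$ penalties, Conditions \ref{c1}--\ref{c5} hold, as do the growth conditions of Corollary \ref{cor} with $\alpha=1/2$ and $\beta=\gamma=0$.

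Suppose that an unrestricted minimizer $\wtilde\bC$ of \eqref{eq:lasso} had its first two entries positive. Subtracting $t\bh$ for small $t>0$ would leave the fit unchanged and lower the $L_1$-norm by at least $t/2$, which is impossible. Thus $\|\wtilde\bC-\bC^*\|_F\ge1$ for every realization of the data. Since $R_n\to0$, for large $n$ no matrix within $2R_n$ of $\wtilde\bC$ satisfies the first bound of Corollary \ref{cor}.

\end{document}
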